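# A Single Token Matches the Adaptation Time of Every Adapt-and-Combine LMS Strategy, up to a Sharp Logarithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—Incremental cooperation passes one estimate, the token, from node to node. It is compared here with all strategies built from least-mean-squares (LMS) updates, convex combinations, and unlimited parallel exchanges between neighbors. Samples are independent, step sizes lie in the lower half of the usual stability range, and schedules and weights do not depend on the samples. Speed is measured by the number of rounds needed to reduce the worst-case transient error by a fixed factor. For every topology and all regressor covariances, a token that never averages is slower than the best strategy by at most $O(\log D)$, where $D$ is the network diameter. The token sends at most one message per round. The logarithm is necessary, already for a ring with two complex parameters, and it disappears if one node stores one vector for averaging. For condition numbers at least twice the network size, the worst-case adaptation time on each graph is determined up to absolute constants by a semidefinite program, and a token attains it.**

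***Index Terms*—Adaptive networks, communication cost, diffusion algorithm, energy conservation, incremental algorithm, lower bounds.**

## I. Introduction

The nodes of an adaptive network estimate a common parameter by updating local estimates and exchanging them with their neighbors. The designer must decide how much to exchange. At one extreme, a single estimate travels through the network and one link is active at a time. At the other, every node adapts, transmits, and averages in every round. It is natural to expect the second arrangement to respond much faster. This paper determines how much faster it can be.

### A. Modes of Cooperation

Lopes and Sayed [1] distinguish incremental, diffusion, and probabilistic diffusion cooperation. They develop incremental LMS over a ring, on the grounds that this mode tends to need the least communication (see also [2]). Their analysis suggests that intermediate averaging can be avoided. They also note that a node with a vanishing step size acts as a relay.

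These remarks raise a question about all three modes at once. Fix a graph and the data statistics, and take the best strategy for that network, with any time-varying convex weights and any number of parallel messages. Can a single estimate, which is only adapted or relayed, keep up with it?

### B. Earlier Comparisons

Particular incremental, diffusion [3], consensus, and centralized filters are compared in [4]–[6], mainly for small step sizes. Random-walk versions of the incremental mode are studied in [7]–[10]. Their guarantees involve graph quantities such as mixing or hitting times, and are worst-case bounds over a class of problems. Such bounds do not exclude that a well-designed diffusion strategy is far faster than every token on a given network.

The closest result known to us concerns linear systems. Oswald [11] showed that one cyclic sweep, with a suitable relaxation, is within a logarithmic factor of one gradient iteration, and that a logarithm is needed when the order is prescribed (see also [12]). In our problem the competitor is an arbitrary program distributed over a graph, and a lower bound must defeat every route and every step-size sequence.

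### C. Contributions

We assume independent samples, step sizes in the lower half of the usual stability range, and convex weights chosen independently of the samples. The *adaptation time* is the number of rounds needed to reduce the worst-case transient mean-square deviation (MSD) by a factor of four. We prove three results.

1) Any strategy can be converted into a token strategy whose adaptation time is at most $36(10+\ln D)$ times as long. The conversion uses only the strategy's program, and no data statistics. With one stored vector, the factor is an absolute constant (Theorem 1).

2) There are rings on which two tokens, sent in opposite directions and averaged, remove the transient error in one lap, while every single token needs $\Omega(\log D)$ laps. The largest possible benefit of averaging is therefore $\Theta(\log D)$ (Theorem 2).

3) On a graph with $N$ nodes, the worst adaptation time over data with condition number at most $\kappa$, where $\kappa\ge 2N$, is $\Theta(\kappa\Lambda)$. Here $\Lambda$ is an explicit graph parameter. The same answer holds for tokens and for general strategies (Theorem 3).

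These statements concern the transient. The noise floor is bounded separately, and parallel operation can lower it.

### D. Notation and Paper Organization

The symbol $*$ denotes conjugate transposition, and $\preceq$ is the semidefinite order. Norms are Euclidean or spectral, except for the Frobenius norm $\|\cdot\|_F$. Boldface marks matrices that depend on the regressors. The graph is connected and undirected, with $N\ge2$ nodes, hop distance $\delta(k,l)$, and diameter $D$.

Section II defines the strategies and constructs the token, and Section III analyzes it. Section IV shows that the logarithm is needed. Section V treats the worst case on a given graph. Section VI discusses limitations and related work.

## II. Estimation Problem and the Incremental Solution

### A. Data Model and Assumptions

The network estimates a vector $w^o\in\mathbb C^M$. Node $k$ draws identically distributed samples $\{d,u\}$ with

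$$d=uw^o+v,\qquad R_k=Eu^*u, \tag{1}$$

where $u$ is a row vector. An LMS update of an estimate $\psi$ is

$$\psi\leftarrow\psi+\mu u^*(d-u\psi). \tag{2}$$

We assume the following.

A1) Distinct samples are independent. The noise $v$ has zero mean and variance $\sigma_k^2$, and is independent of the regressors.

A2) The data at node $k$ are scaled so that $E\|u\|^2u^*u\preceq R_k$.

A3) All step sizes lie in $[0,1]$.

Condition A2) holds if $\|u\|\le1$, or if $u$ is zero-mean Gaussian with $3\,\mathrm{Tr}(R_k)\le1$. It gives $R_k^2\preceq E(u^*u)^2\preceq R_k$, so that $R_k\preceq I$. It also gives

$$E(I-\mu u^*u)^2\preceq I-\mu(2-\mu)R_k. \tag{3}$$

Thus A3) is the lower half of the range $[0,2]$ in which (3) guarantees that a noise-free update does not increase the MSD. The covariances may be singular and need not commute.

### B. Adapt-and-Combine Strategies

Each node holds any finite number of registers. All registers in the network start from a common initial guess. Three operations are available:

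- *adapt:* apply (2) to a register, using a local sample that has not yet influenced that register;
- *combine:* store a convex combination of registers held at the same node;
- *send:* copy a register to a neighbor.

In one *round*, every node performs finitely many adapt and combine operations, and then sends any number of registers. After $n\ge1$ rounds, a designated node $o$ performs its last local operations and outputs one register.

The *program* is the list of operations, including the step sizes and weights. It may be random, and it may depend on the graph and on the regressor and noise statistics. It does not depend on the samples or on $w^o$.

This class contains incremental LMS, diffusion, probabilistic diffusion, gossip, and local updates followed by averaging at a fusion center. A *token strategy* is one that has a single moving register and never combines. It sends at most one message per round.

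Let $x$ be the initial error. By linearity, the output error is $\boldsymbol Bx$ plus a noise term, and the two terms are uncorrelated. We call

$$\rho=\max_{\|x\|=1}E\|\boldsymbol Bx\|^2 \tag{4}$$

the *contraction factor*. For a given network and output node, $T_{\rm all}$ is the least $n$ for which some strategy has $\rho\le1/4$. The time $T_{\rm tok}$ is defined in the same way for token strategies. Clearly $T_{\rm all}\le T_{\rm tok}$.

### C. Path Representation

A *visit* to node $k$ is a finite, possibly empty, sequence of updates at that node. Its mean error map is a product of commuting matrices $I-\mu R_k$. It therefore equals $I-X$ for some $0\preceq X\preceq I$.

A *path* $\gamma$ is a sequence of visits to nodes $k_0,\ldots,k_n=o$, in which consecutive nodes are equal or adjacent. Its mean error map is

$$\Phi_\gamma=(I-X_n)\cdots(I-X_0). \tag{5}$$

Every strategy defines a random path. Draw its program and trace the output register backward. At each combination, select one input with probability equal to its weight. Then

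$$B\triangleq E\boldsymbol B=E_\gamma\Phi_\gamma,\qquad \|B\|\le\sqrt\rho. \tag{6}$$

To see this, condition on the program and use induction over its operations. By A1), an update multiplies the mean error of a register by $I-\mu R_k$. A combination averages mean errors, and a transmission preserves them. The norm bound is Jensen's inequality.

### D. Incremental Solution

A token that follows the random path has the correct mean error. This does not give it a small MSD. The matrices $\Phi_\gamma$ may rotate the error in different directions while hardly shortening it, so that only their average is small. Section IV gives such an example.

The remedy is to let a random fraction of the nodes act as relays. Put

$$\Delta=\min(n,D),\qquad q=\left\lceil\frac{n+1}{\Delta}\right\rceil,\qquad Z=20+2\ln\Delta. \tag{7}$$

The token makes independent *excursions* from node $o$, of the following two types.

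> **Type I**, with probability $20/Z$. Draw $q$ independent visits, each by drawing a path and then one of its $n+1$ visits uniformly. For each of them, relay the token to the node, execute the visit, and relay the token back.
>
> **Type II**, with probability $2\ln\Delta/Z$. Draw a path, a number $s\in[1/\Delta,1]$ with density $1/(s\ln\Delta)$, and one of the two directions with equal probability. Traverse the path in that direction, executing each visit independently with probability $s$. Complete the round trip by relaying.

Every node on a path is within $\Delta$ hops of $o$. A type I excursion therefore takes at most $2\Delta q\le6n$ rounds, and a type II excursion takes at most $2n$. The schedule can be drawn in advance.

## III. Performance Analysis

We show that whenever a path displaces the error, some thinned version of the path dissipates its energy. The main result is Theorem 1, at the end of the section.

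### A. Energy Relation

Let $\boldsymbol F_0,\ldots,\boldsymbol F_n$ be independent random matrices such that, for some $\theta>0$,

$$E\boldsymbol F_t=I-X_t,\qquad 0\preceq X_t\preceq I,\qquad E\boldsymbol F_t^*\boldsymbol F_t\preceq I-\theta X_t. \tag{8}$$

Define the mean trajectory by $x_0=x$ and $x_{t+1}=(I-X_t)x_t$. Its *dissipation* is

$$\mathcal D(x)=\sum_{t=0}^n x_t^*X_tx_t .$$

Since $X_t\preceq2X_t-X_t^2\preceq2X_t$, telescoping gives

$$\mathcal D(x)\le\|x\|^2-\|x_{n+1}\|^2\le2\mathcal D(x). \tag{9}$$

The random error $\xi_t$ before step $t$ has mean $x_t$ and is independent of $\boldsymbol F_t$. Step $t$ therefore lowers its expected energy by at least $\theta E\xi_t^*X_t\xi_t\ge\theta x_t^*X_tx_t$. Hence

$$E\|\boldsymbol F_n\cdots\boldsymbol F_0x\|^2\le\|x\|^2-\theta\mathcal D(x). \tag{10}$$

This is an inequality form of the space–time energy balance in [1].

By (3) and A3), a single update satisfies (8) with $\theta=1$. Applying (9) and (10) to the updates within one visit gives

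$$E\boldsymbol F^*\boldsymbol F\preceq I-\tfrac12\left(I-(I-X)^2\right)\preceq I-\tfrac12X.$$

Thus every visit satisfies (8) with $\theta=1/2$. So does any random mixture of visits, because the conditions are preserved under averaging. In particular, executing a visit with probability $s$ replaces $X$ by $sX$.

### B. Displacement Relation

Fix a path. For $0\le s\le1$, define

$$\Phi(s)=(I-sX_n)\cdots(I-sX_0),\qquad h_s(x)=\mathrm{Re}\,x^*\big(I-\Phi(s)\big)x .$$

Consider the forward and backward mean trajectories, both started from $x$:

$$x_t=(I-sX_{t-1})\cdots(I-sX_0)x,\qquad y_t=(I-sX_{t+1})\cdots(I-sX_n)x .$$

Their dissipations are

$$\mathcal D_s^{\rightarrow}=s\sum_t x_t^*X_tx_t,\qquad \mathcal D_s^{\leftarrow}=s\sum_t y_t^*X_ty_t .$$

The factors of $\Phi(s)$ are Hermitian, so the product rule gives

$$\frac{d}{ds}h_s(x)=\mathrm{Re}\sum_t y_t^*X_tx_t\le\frac{\mathcal D_s^{\rightarrow}+\mathcal D_s^{\leftarrow}}{2s}.$$

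Integrating, we obtain

$$\boxed{\,h_1(x)-h_{1/\Delta}(x)\le\int_{1/\Delta}^1\frac{\mathcal D_s^{\rightarrow}+\mathcal D_s^{\leftarrow}}{2}\,\frac{ds}{s}\,} \tag{11}$$

A type II excursion samples exactly the dissipations in this integral. Let $\ell_{\rm I}(x)$ and $\ell_{\rm II}(x)$ be the expected energy losses in a noise-free excursion of each type. For $\Delta>1$, relations (10) and (11) give

$$2\ln\Delta\cdot\ell_{\rm II}(x)\ge E_\gamma\left[h_1(x)-h_{1/\Delta}(x)\right]. \tag{12}$$

For $\Delta=1$, type II does not occur and the right-hand side is zero.

### C. Sparse Visits

It remains to account for $h_{1/\Delta}$. At this density, the token has time to travel to each visit separately.

The identity $\|x-\Phi x\|^2=2h_s(x)-(\|x\|^2-\|\Phi x\|^2)$ and (9) imply $\mathcal D_s^{\rightarrow}\le2h_s(x)$. By the Cauchy–Schwarz inequality,

$$h_s(x)=s\,\mathrm{Re}\sum_t x^*X_tx_t\le\Big(s\sum_t x^*X_tx\Big)^{1/2}\big(2h_s(x)\big)^{1/2}.$$

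Therefore

$$h_s(x)\le2s\sum_t x^*X_tx. \tag{13}$$

Let $\bar X=E_\gamma\sum_tX_t/(n+1)$, and write $E_\gamma h_{1/\Delta}(x)=x^*Hx$ with $H$ Hermitian. Since $\Phi(s)$ is a contraction, $0\preceq H\preceq2I$. By (13), we also have $H\preceq2q\bar X$.

Split $x=x'+x''$ according to whether the eigenvalues of $q\bar X$ are at most one or greater than one. Then

$$x^*Hx\le2x'^*Hx'+2x''^*Hx''\le4\,x^*\min(q\bar X,I)\,x, \tag{14}$$

where the minimum is applied to the eigenvalues.

A type I excursion consists of $q$ independent random visits, each with mean map $I-\bar X$. Relations (9), (10), and (14) give

$$\ell_{\rm I}(x)\ge\tfrac14x^*\left(I-(I-\bar X)^{2q}\right)x\ge\frac{1-e^{-2}}{4}\,x^*\min(q\bar X,I)\,x\ge\frac{1}{20}E_\gamma h_{1/\Delta}(x). \tag{15}$$

### D. Mean-Square Behavior

Let $\boldsymbol G$ be the error map of one excursion. Its expected energy loss is $(20\,\ell_{\rm I}+2\ln\Delta\cdot\ell_{\rm II})/Z$. Adding (12) and (15), and using (6), we find

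$$\boxed{\,E\|\boldsymbol Gx\|^2\le\|x\|^2-\frac{\mathrm{Re}\,x^*(I-B)x}{Z}\,} \tag{16}$$

The analysis is much simpler if node $o$ may keep a copy of the estimate. Relay the token to $k_0$, let it follow an unthinned random path, and average it with the copy on its return. This is the averaging device of Krasnosel'skii [13]. The path's error map $\boldsymbol F$ has mean $B$ and satisfies $E\boldsymbol F^*\boldsymbol F\preceq I$. Hence

$$E\left\|\tfrac12(x+\boldsymbol Fx)\right\|^2\le\|x\|^2-\tfrac12\mathrm{Re}\,x^*(I-B)x. \tag{17}$$

Now consider the noise. Let $p$ be an upper bound on $\mu\sigma_k^2$ over all updates in the program. Given the schedule, the covariance $C$ of the noise term starts at zero. If $C\preceq pI$ before an update, then by (3) the covariance after the update is at most

$$p(I-\mu R_k)+\mu^2\sigma_k^2R_k\preceq pI.$$

Averaging two estimates also preserves this bound. The noise thus contributes at most $Mp$ to the MSD.

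Finally, the random schedule can be frozen. Put $\beta=1-\sqrt\rho$, so that $\mathrm{Re}\,x^*(I-B)x\ge\beta\|x\|^2$. Let $\boldsymbol G_m$ be the error map of $m$ excursions, and let $\Psi=E[\boldsymbol G_m^*\boldsymbol G_m\mid\text{schedule}]$. By (16), $E\,\mathrm{Tr}\,\Psi\le Me^{-m\beta/Z}$. Markov's inequality gives $\|\Psi\|\le(M/\alpha)e^{-m\beta/Z}$ with probability at least $1-\alpha$.

We have proved the following.

***Theorem 1:*** *Assume A1)–A3). Consider any strategy of Section II-B with $n$ rounds and contraction factor $\rho<1$. Let $\beta=1-\sqrt\rho$ and $Z=20+2\ln\min(n,D)$, and let $p$ bound $\mu\sigma_k^2$ over its updates.*

*a) After $m$ excursions, which take at most $6nm$ rounds and messages, the token of Section II-D satisfies*

$$E\|w^o-\psi\|^2\le(1-\beta/Z)^m\|x\|^2+Mp .$$

*In particular, on every network,*

$$T_{\rm all}\le T_{\rm tok}\le36\,(10+\ln D)\,T_{\rm all}. \tag{18}$$

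*b) If node $o$ stores one vector and averages as in (17), the same MSD bound holds with $Z$ replaced by $2$, using at most $2nm$ rounds and messages.*

*c) Let $0<\alpha<1$ and $m\ge2Z\ln(M/\alpha)/\beta$. With probability at least $1-\alpha$, the schedule of $m$ excursions is a fixed closed route whose contraction factor is at most $e^{-m\beta/(2Z)}$ each time it is repeated.*

For (18), take $\beta\ge1/2$ and $m=\lceil2Z\ln4\rceil\le3Z$.

A strategy that sends at most $n$ messages in total can be scheduled in $n$ rounds. The token is therefore also within $O(\log D)$ of the least possible number of messages. Diffusion sends two messages per link in every round, so there the token saves a factor of the order of the number of links divided by $1+\ln D$.

## IV. A Ring on Which Averaging Gains a Logarithm

Successive projections around a closed loop of complex lines produce a phase governed by the enclosed area. This is Pancharatnam's geometric phase [14]. We choose a loop that encloses area at every scale, using a lacunary series of the kind familiar from Young's work on integration [15].

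### A. The Data

Take a ring with $N=2^J$ nodes, numbered modulo $N$, and let $o=0$. Define

$$f(k)=\sum_{j=2}^{J}2^{j/2}e^{2\pi\mathrm ik/2^j}. \tag{19}$$

Between nodes at distance $\delta$, the $j$th term changes by at most $2^{j/2}\min(2,2\pi\delta/2^j)$. Split the sum at $2^j=\pi\delta$ and sum the two geometric series. This gives the first of the bounds

$$|f(k)-f(l)|\le25\sqrt{\delta(k,l)},\qquad |f(k)|\le4\sqrt N, \tag{20}$$

and the second follows directly from (19).

For $0<\varepsilon\le(NJ)^{-1/2}$, let $p_k\in\mathbb C^2$ be the unit vector obtained by normalizing $\mathrm{col}\{1,\varepsilon f(k)\}$, and put $\Pi_k=p_kp_k^*$. The regressor at node $k$ is a fixed unit row vector annihilating $p_k$, multiplied by a random sign. Then $u^*u=R_k=I-\Pi_k$, and A2) holds. Moreover,

$$\|R_l\Pi_k\|^2=\frac{\varepsilon^2|f(k)-f(l)|^2}{(1+\varepsilon^2|f(k)|^2)(1+\varepsilon^2|f(l)|^2)}\le\frac{625}{NJ}\,\delta(k,l). \tag{21}$$

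### B. Two Tokens

With $\mu=1$, a lap that starts and ends at node $0$ has error map

$$\Pi_0\Pi_1\cdots\Pi_{N-1}\Pi_0=\omega\Pi_0,\qquad\omega=\prod_kp_k^*p_{k+1}.$$

The opposite lap has the adjoint map $\bar\omega\Pi_0$. The average of the two is $(\mathrm{Re}\,\omega)\Pi_0$. For $J>16$, an argument of $\omega$ is given by the continuous function

$$\Theta(\varepsilon)=\sum_k\mathrm{Im}\log\left(1+\varepsilon^2\overline{f(k)}f(k+1)\right)=\sum_{m\ge1}\frac{(-1)^{m+1}}{m}\varepsilon^{2m}\mathcal A(f^m), \tag{22}$$

where $\mathcal A(g)=\sum_k\mathrm{Im}\,\overline{g(k)}g(k+1)$. By orthogonality of the exponentials in (19),

$$\mathcal A(f)=N\sum_{j=2}^J2^j\sin(2\pi/2^j)\ge4N(J-1). \tag{23}$$

To bound the other terms, suppose that $|g(k)-g(l)|\le K\sqrt{\delta(k,l)}$. Deleting a vertex $b$ between vertices $a$ and $c$ of the closed polygon $g$ changes $\mathcal A$ by $-\mathrm{Im}\,\overline{(b-a)}(c-b)$. Passing from vertex spacing $2^j$ to $2^{j+1}$ takes $N/2^{j+1}$ deletions, each contributing at most $K^22^j$ in absolute value. After $J$ such stages, one vertex remains and $\mathcal A=0$. Hence

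$$|\mathcal A(g)|\le K^2NJ/2.$$

By (20), this applies to $g=f^m$ with $K=25m(4\sqrt N)^{m-1}$. At $\varepsilon^2=1/(NJ)$, we obtain

$$\Theta(\varepsilon)\ge4\left(1-\frac1J\right)-\frac{625}{2}\sum_{m\ge2}m\left(\frac{16}{J}\right)^{m-1}=4-O(1/J).$$

Also $\Theta(0)=0$. For large $J$, there is therefore an admissible $\varepsilon$ with $\Theta(\varepsilon)=\pi/2$. Fix this value. Then $\mathrm{Re}\,\omega=0$, and averaging the two tokens removes the transient error exactly.

### C. One Token

Consider any token on noise-free data, with initial error $x_0=p_0$. Suppose that its $t$th update takes place at node $k_t$ with step size $\mu_t$. Then

$$x_t=(1-\mu_t)x_{t-1}+\mu_t\Pi_{k_t}x_{t-1},\qquad\|x_t\|\le1.$$

Set $k_0=0$, $\mu_0=1$, and $x_{-1}=p_0$. Unrolling the recursion gives the convex combination

$$x_t=\sum_{r=0}^ta_{t,r}\Pi_{k_r}x_{r-1},\qquad a_{t,r}=\mu_r\prod_{r<j\le t}(1-\mu_j). \tag{24}$$

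Update $t$ lowers the energy by at most $2\mu_t\|R_{k_t}x_{t-1}\|^2$. By convexity, (21), and (24), the total loss is at most

$$\frac{1250}{NJ}\sum_{r<t}\mu_ta_{t-1,r}\,\delta(k_r,k_t). \tag{25}$$

Bound $\delta(k_r,k_t)$ by $\sum_{r\le j<t}\delta(k_j,k_{j+1})$. The resulting coefficient of $\delta(k_j,k_{j+1})$ is

$$\sum_{r\le j<t}\mu_ta_{t-1,r}=\Big(\sum_{r\le j}a_{j,r}\Big)\Big(\sum_{t>j}\mu_t\prod_{j<i<t}(1-\mu_i)\Big)\le1.$$

In $n$ rounds, $\sum_j\delta(k_j,k_{j+1})\le n+N/2$, wherever the token starts. Its final energy is consequently at least

$$1-\frac{1250\,(n+N/2)}{NJ}.$$

This holds for every realization. For large $J$, it exceeds $1/4$ whenever $n\le NJ/2000$.

***Theorem 2:*** *For every sufficiently large power of two $N$, there are data on the $N$-node ring, with $M=2$ and unit-norm complex regressors satisfying A1) and A2), such that under A3),*

$$T_{\rm all}\le N,\qquad T_{\rm tok}\ge\frac{N\log_2N}{2000}.$$

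*The lower bound holds even for tokens that choose their routes and step sizes from the samples. Together with (18), this shows that the supremum of $T_{\rm tok}/T_{\rm all}$ over networks of diameter at most $D$ is $\Theta(\log D)$ as $D\to\infty$.*

## V. Worst-Case Performance on a Given Topology

We now fix the graph and vary the data. Let $\mathcal C(\kappa)$ consist of all data models, in any dimension, that satisfy A1), A2), and

$$\frac1N\sum_{k=1}^NR_k\succeq\frac1\kappa I.$$

In view of A2), $\kappa$ plays the role of a condition number. We assume $\kappa\ge2N$. Define

$$\Lambda=\max\Big\{\frac1N\sum_k\|f_k\|^2:\ f_k\in\mathbb R^N,\ \sum_kf_k=0,\ \|f_k-f_l\|^2\le\delta(k,l)\ \text{for all }k,l\Big\}. \tag{26}$$

A regular simplex shows that $\Lambda\ge(N-1)/(2N)\ge1/4$.

### A. Optimal Routing

Problem (26) is a bounded semidefinite program in the Gram matrix of the $f_k$. It is strictly feasible on the subspace orthogonal to the all-ones vector $\mathbb 1$. By duality, there are symmetric weights $c_{kl}\ge0$, with Laplacian $L$, such that

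$$\sum_{k<l}c_{kl}\,\delta(k,l)=N\Lambda,\qquad L\succeq I-\mathbb 1\mathbb 1^T/N. \tag{27}$$

Dualities of this kind appear in [16], [17].

The matrix $P=e^{-L}$ is symmetric and stochastic, and $\|P-\mathbb 1\mathbb 1^T/N\|\le1/2$. It is the time-one transition matrix of the process that jumps at rates $c_{kl}$. From a uniform start, the expected total length of these jumps is $2\Lambda$. By the triangle inequality, one transition of $P$ costs at most $2\Lambda$ hops on average.

An excursion now proceeds as follows. Draw $k_1$ uniformly, and draw $k_2,\ldots,k_N$ by successive transitions of $P$. Carry the token from $o$ through these nodes and back, along shortest routes. Make one update with $\mu=1$ at each $k_t$, and relay elsewhere. The expected duration is at most $2D+2N\Lambda\le10N\Lambda$.

Let $m_t(k)$ be the mean error before the $t$th update, given $k_t=k$. For such arrays, write

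$$\langle a,b\rangle=\frac1N\sum_ka(k)^*b(k),\qquad (Ra)(k)=R_ka(k),$$

and use the corresponding norm. By the symmetry of $P$, we have $m_{t+1}=P(I-R)m_t$. As in (10), the expected energy loss is at least

$$\mathcal D=\sum_{t=1}^N\langle m_t,Rm_t\rangle .$$

Write $m_t=\bar m_t+z_t$, where $\bar m_t$ is the average over the nodes. Then $z_1=0$ and $\|z_{t+1}\|\le\frac12(\|z_t\|+\|Rm_t\|)$. Squaring and summing gives $\sum_t\|z_t\|^2\le\sum_t\|Rm_t\|^2\le\mathcal D$. Therefore

$$\sum_t\langle\bar m_t,R\bar m_t\rangle\le4\mathcal D. \tag{28}$$

Furthermore, $\|\bar m_{t+1}\|^2\ge\|\bar m_t\|^2-2\,\mathrm{Re}\langle\bar m_t,Rm_t\rangle$. The Cauchy–Schwarz inequality and (28) then give $\|\bar m_t\|^2\ge\|x\|^2-4\mathcal D$ for all $t\le N$. Substituting this into (28) yields

$$4\mathcal D\ge\frac N\kappa\left(\|x\|^2-4\mathcal D\right),\qquad\text{and hence}\qquad\mathcal D\ge\frac{N}{6\kappa}\|x\|^2. \tag{29}$$

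After $\lceil6\kappa\ln8/N\rceil\le13\kappa/N$ excursions, the contraction factor is at most $1/8$. The expected duration is at most $130\kappa\Lambda$. Draw the schedule in advance, and do nothing if it exceeds $1040\kappa\Lambda$ rounds. This happens with probability at most $1/8$, so the resulting strategy has $\rho\le1/4$.

### B. A Lower Bound for All Strategies

We use equicorrelated regressors, which Sun and Ye [18] used against cyclic coordinate descent. Put $\eta=N/\kappa\le1/2$. In $\mathbb C^{N+1}$, with basis $e_0,\ldots,e_N$, let

$$b_k=\sqrt\eta\,e_k-\sqrt{1-\eta}\,e_0,\qquad k=1,\ldots,N.$$

The parameter space is the span of these vectors, and node $k$ has regressor $\pm b_k^*$. Their Gram matrix is $\eta I+(1-\eta)\mathbb 1\mathbb 1^T$, so the model belongs to $\mathcal C(\kappa)$.

Set $\pi_0=\eta/(1-\eta)$ and $\pi_k=1$ for $k\ge1$. Rescale the error coordinates as $y_a=x_a/\sqrt{\pi_a}$. The parameter space becomes $\sum_a\pi_ay_a=0$, and an update at node $k$ becomes the simultaneous exchange

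$$y_k\leftarrow y_k+\mu\eta(y_0-y_k),\qquad y_0\leftarrow y_0+\mu(1-\eta)(y_k-y_0). \tag{30}$$

Both new values are convex combinations of the old ones, and $y_k+\pi_0y_0$ is conserved.

Let $\{f_k\}$ attain (26). Run (30) along any path with $n$ rounds, from the vector values $y_k=f_k$ and $y_0=f_o$. At all times, $y_a=\sum_l\nu_a(l)f_l$, where the probability vectors $\nu_a$ also obey (30). They start as point masses at $k$ and at $o$, respectively. When the path is at node $j$, define

$$V=\sum_{k,l}\nu_k(l)\,\delta(k,l)+\pi_0\sum_l\nu_0(l)\,\delta(j,l).$$

An update leaves $V$ unchanged, because it conserves $\nu_j+\pi_0\nu_0$. A hop increases $V$ by at most $\pi_0$. Initially, $V=\pi_0\delta(k_0,o)\le\pi_0n$. At the end of the path, convexity and (26) give

$$\sum_k\|y_k-f_k\|^2+\pi_0\|y_0-f_o\|^2\le V\le2\pi_0n\le4\eta n. \tag{31}$$

Let $Y$ be the matrix whose rows are the initial values $\sqrt{\pi_a}(y_a-\bar y)$, where $\bar y$ is their $\pi$-weighted mean. Its columns lie in the parameter space, it does not depend on the path, and $\|Y\|_F^2\ge N\Lambda$. Since (30) fixes constants, (31) states that $\|(\Phi_\gamma-I)Y\|_F^2\le4\eta n$.

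By (6) and convexity, the same bound holds for the mean map $B$ of any strategy. If $\rho\le1/4$, then $\|B\|\le1/2$, and so $N\Lambda/4\le4\eta n$. This is $n\ge\kappa\Lambda/16$.

***Theorem 3:*** *Under A3), for every connected graph, every output node, and every $\kappa\ge2N$,*

$$\frac{\kappa\Lambda}{16}\le\sup_{\mathcal C(\kappa)}T_{\rm all}\le\sup_{\mathcal C(\kappa)}T_{\rm tok}\le1040\,\kappa\Lambda. \tag{32}$$

*The lower bound is attained with $M=N$. The routing rule in the upper bound depends only on the graph and the output node, with $\kappa$ used only to decide when to stop.*

### C. Examples

Let $\bar\delta=N^{-2}\sum_{k,l}\delta(k,l)$. Then $\Lambda\le\bar\delta/2$, with equality when $\sqrt\delta$ is a Euclidean metric. This covers every graph whose metric embeds isometrically in $\ell_1$. Thus $\Lambda$ has order $N$ for a ring, $\sqrt N$ for a square grid, and $\log N$ for a hypercube.

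If a symmetric stochastic matrix supported on the graph has spectral gap $g$, its Poincaré inequality gives $\Lambda\le1/(2g)$. Bounded-degree expanders therefore have $\Lambda=\Theta(1)$, although their typical distances have order $\log N$.

On a square grid, the optimal worst-case time has order $\kappa\sqrt N$. A strategy confined to a fixed Hamiltonian cycle needs order $\kappa N$, by Theorem 3 applied to that cycle. Appendix A shows that diffusion with fixed symmetric weights has a worst-case time constant of order at least $\kappa N$. Relaying gives a similar gain in geographic gossip for computing averages [19].

## VI. Remarks and Future Work

Within the class studied here, parallel communication can shorten the adaptation time by only a constant factor, relative to one token and one stored vector. Giving up averaging altogether costs at most a logarithm, and sometimes that much. The constants have not been optimized.

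Parallel operation does reduce noise, since diffusion processes a sample at every node in every round. We do not claim that one token has the same noise floor. Averaging $b$ independent tokens divides the bound $Mp$ by $b$, at $b$ times the communication. Averaging $b$ local gradients in each update has the same effect without additional messages, because it preserves both the mean map and (3).

The convexity of the weights is used in (6). Momentum, gradient tracking, and other methods with negative weights lie outside the class. Accelerated methods of that kind can have a better dependence on $\kappa$ [20]. Step sizes above one, and weights that depend on the samples, are also not covered by Theorems 1 and 3.

Three questions remain. The first is to compare the modes at equal noise floor and equal sample budget. The second is to find the counterpart of (32) for $\kappa<2N$. The third is to remove A1), so as to treat the shift-structured regressors used in the simulations of [1].

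## Appendix A
## Diffusion With Fixed Symmetric Weights

Let $A$ be a symmetric stochastic combination matrix with second eigenvalue $1-g$. Choose a corresponding real eigenvector $\phi$ with $\sum_k\phi_k=0$ and $\sum_k\phi_k^2=N$. For $\kappa\ge2N$, put $\eta=2/\kappa$ and

$$u_k=\pm\frac{1}{\sqrt2}\left(1,\,-\sqrt\eta\,\phi_k\right).$$

Then $\|u_k\|\le1$ and $N^{-1}\sum_kR_k=\mathrm{diag}\{1,\eta\}/2$. The model therefore belongs to $\mathcal C(\kappa)$.

For fixed step sizes in $[0,1]$, the mean diffusion recursion has matrix $(A\otimes I)W$, where $W=\mathrm{diag}\{I-\mu_kR_k\}$. It has the same eigenvalues as the symmetric matrix $W^{1/2}(A\otimes I)W^{1/2}$.

The vector with blocks $\mathrm{col}\{\sqrt\eta\,\phi_k,1\}$ is fixed by $W^{1/2}$. Its Rayleigh quotient is $1-\eta g/(1+\eta)$. Hence the spectral radius is at least $1-2g/\kappa$.

On a square grid, a coordinate function has variance $(N-1)/12$ and changes by at most one across a link. This gives $g\le6/(N-1)$. The slowest mean mode therefore has a time constant of order at least $\kappa N$.
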